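# One Curved Split for Region-of-Attraction Sum-of-Squares Programs: Degree Bounds and an Algorithm in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting time and state space improves sum-of-squares (SOS) approximations of the region of attraction (ROA). We study how much the best partition can gain and how to find a good one, for polynomial control systems of fixed dimension with convexified dynamics.

First, a single algebraic split matches every semialgebraic invariance certificate of complexity $N$, up to a volume error $\varepsilon$, at an SOS degree polynomial in $N+\log(1/\varepsilon)$. This holds if the state constraints are strictly inactive. Otherwise it holds for certificates valid on a $\rho$-neighbourhood of the state set, with $\log(1/\rho)$ added to $N$. Second, we give an algorithm that computes a split in time polynomial in the number of digits required and in the approximation complexity of the reachability relation.

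Consequently, a program of size polylogarithmic in $1/\varepsilon$ attains error $\varepsilon$ for all uncontrolled systems. Under inactive state constraints, the same holds for linear systems, fully actuated systems with inputs in a ball, and the Brockett integrator. For rational data, the split is found in polylogarithmic time. In contrast, flat splits require size at least a power of $1/\varepsilon$ for the double integrator, and so does every semialgebraic partition for an explicit four-state system.

## 1 Introduction

The ROA of a polynomial control system can be approximated from outside by the SOS hierarchy of Henrion and Korda [3]. Cibulka, Korda and Haniš [2] reduced its cost by splitting time and state space (see also [4]). In [1] they optimized the positions of axis-aligned splits by a first-order method and proposed general semialgebraic partitions as future work. This leaves two questions: what can the best partition achieve, and can a comparable one be found without a global search?

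The general convergence rates known for such hierarchies are algebraic or slower [5, 6]. Even for static polynomial optimization, the worst-case rates announced in [7] are algebraic. We show that curved splits can do much better, and that one split $\{\varphi(t,x)=0\}$ is enough.

* **Optimality (Theorem 1).** Up to a polynomial loss in size and a term $\log(1/\varepsilon)$, one split is as good as any semialgebraic invariance certificate. This includes certificates on arbitrary semialgebraic partitions. Unless the state constraints are strictly inactive, the competing certificate must hold with a margin, which enters logarithmically.
* **Computation (Theorem 2).** For every system with rational data, an algorithm finds a split whose error is at most that caused by relaxing the constraints by $\rho$. Its running time is polynomial in $\log(1/\rho)$ and in the least complexity of a semialgebraic approximation of the two-point reachability relation. It needs to know neither this complexity nor the structure of the optimal controls.
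* **Rates (Theorems 3 and 4).** For the four classes named in the abstract, the error at degree $d$ is at most $C\exp(-cd^{\beta})$ with $\beta>0$. For one explicit control system it is at least $cd^{-7}$, whatever the split.

The exponents in our bounds depend on the dimension and are large, so these are complexity results rather than a practical method. The running times cover the computation of the split, not the cell moments or the solution of the semidefinite program. The feasible points we construct are piecewise constant: the split carries the geometry and the program certifies it.

It was observed on a scalar example in [2] that splits should follow the boundary of the ROA. Our $\varphi$ is a barrier certificate in the sense of [8], for which qualitative converse theorems are known [9]. To bound degrees, we use the fact that the interface constraint of [1, 2] puts an SOS multiplier on the flux. It can therefore express a certificate of infeasibility. The general degree bound for such certificates is a tower of exponentials [10], so we prove the bound we need.

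The auxiliary results use Newman's rational approximation [11] (see [12, 13] for recent uses), the Yomdin–Gromov method of bounding derivatives [14], moving least squares [15], and Fejér–Riesz factorization one variable at a time, in the spirit of [16]. The algorithm adapts scaling and squaring, and treats state constraints by a maximal violation as in [17].

**Structure of the paper.** Section 2 states the problem and shows the limits of flat splits. Section 3 introduces the program with one split and proves its optimality. Section 4 presents the algorithm. Section 5 contains the examples, and Section 6 concludes.

**Notation.** The Lebesgue measure is $\lambda$, the closed $r$-neighbourhood of $A$ is $A^r$, and $\mathbb I=[-1,1]$. Constants $c,C>0$ depend only on the system. We write $\mathrm{poly}(N)$ for a quantity at most $CN^{\gamma}$, where $N\ge2$ and $\gamma$ depends only on the number of variables. The set $Q_d(h_1,\dots,h_s)$ consists of the sums $\sigma_0+\sum\sigma_jh_j$ with $\sigma_j$ SOS and all terms of degree at most $d$.

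A set has *complexity* at most $N$ if it is a Boolean combination of sign conditions on polynomials whose degrees sum to at most $N$. The complexity of a function is that of its graph. We use three standard facts in fixed dimension.

* **(F1)** A first-order formula with a bounded number of variables, built from sets of complexity $N$, defines a set of complexity $\mathrm{poly}(N)$. Any $N$ such sets have an adapted cylindrical decomposition with $\mathrm{poly}(N)$ cells of complexity $\mathrm{poly}(N)$. Over $\mathbb Q$, these objects and sample points are computable in polynomial time [18].
* **(F2)** Let $p$ have degree $D$ and let $Q\subset\mathbb I^k$ be a cube of half-side $h$. Markov's inequality gives $\|\partial_ip\|_Q\le D^2h^{-1}\|p\|_Q$ in the supremum norm. Hence $|p|\ge\|p\|_Q/2$ on a subcube of relative side $1/\mathrm{poly}(D)$, and $\|p\|_Q$ is at most $\mathrm{poly}(D)$ times the mean of $|p|$ on $Q$. Also, the coefficients of $p$ are at most $(C/h)^{CD}\|p\|_Q$.
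* **(F3)** If $A$ has complexity $N$ and lies in a fixed box, then $\lambda(A^r\setminus A)\le\mathrm{poly}(N)\,r$ for $r\le1$. To see this, thicken $A$ in one coordinate at a time. At each stage every line meets the set in $\mathrm{poly}(N)$ intervals.

## 2 Problem Statement

Consider the system
$$\dot x=f(t,x,u),\qquad u\in U\subset\mathbb R^m,\quad x\in X\subset\mathbb R^n,\quad t\in[0,T],$$
with $f$ polynomial and target $X_T\subset X$. Put $Z=[0,T]\times X$ and $\mathcal Lv=\partial_tv+\nabla_xv\cdot f$.

**Assumption 1.** The sets $U$, $X$, $X_T$ are nonempty and described by lists of polynomial inequalities $g^U,g^X,g^{X_T}\ge0$, each containing a ball constraint. We write $g^Z=(t(T-t),g^X)$.

A *trajectory* is a solution of $\dot x\in\operatorname{conv}f(t,x,U)$, that is, a solution driven by a relaxed control. This is the usual notion when $f(t,x,U)$ is convex. Uniform limits of trajectories are trajectories.

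Let $\mathcal R$ be the compact set of points $(t,x)$ from which a trajectory stays in $X$ and reaches $X_T$ at time $T$. The ROA $X_0$ is its slice at $t=0$. The state constraints are *inactive* if every trajectory ending in $X_T$ at time $T$ stays in $X$. They are *strictly inactive* if every such trajectory stays in the interior of $X$.

Fix a rational box $\mathcal B\supset X^2$. Outside $\mathcal B$, replace $f$ by its value at the nearest point of $\mathcal B$. This changes none of the above, and it makes $f$ bounded by some $M\ge1$ and $\Lambda$-Lipschitz in $(t,x)$.

**Definition 1.** Let $0\le\rho\le1$. A set $S\subset[0,T]\times X^1$ is a *$\rho$-enclosure* if it contains $\{T\}\times X_T$ and every trajectory that stays in $X^\rho$ and ends in $S$ starts in $S$. Its slice at $t=0$ is denoted by $S_0$.

Every enclosure satisfies $S_0\supset X_0$. Suppose that $v$ is nonincreasing along trajectories in $X$ and $v(T,\cdot)\ge0$ on $X_T$, as are the certificates of [1, 2, 3]. Then $\{v\ge0\}$ is a $0$-enclosure. If $v$ has degree $d$ on each of $I$ cells of complexity $N$, this enclosure has complexity at most $I(N+d)$.

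### Motivation example

Take the double integrator of [1]: $\dot x_1=x_2$, $\dot x_2=u$, with $U=\mathbb I$, $X=[-0.7,0.7]\times[-1.2,1.2]$, $X_T=\{0\}$ and $T=1$. The split programs minimize $\int_Xw$ over certain piecewise polynomials $w\ge\mathbf 1_{X_0}$. No choice of flat splits gives more than an algebraic rate.

**Proposition 1.** *Partition $X$ into $I$ convex polygons. If $w\ge\mathbf 1_{X_0}$ is a polynomial of degree at most $d\ge1$ on each, then $\int_Xw-\lambda(X_0)\ge cI^{-4}d^{-1}$.*

*Proof.* In the coordinates $s=x_2$, $y=4x_1+2x_2+1$ we have $X_0=\{s^2\le y\le2-s^2\}$. Let $h=1/(4I)$. Three of the points $(jh,\,j^2h^2-h^2/2)$, $0\le j\le2I$, lie in one polygon. Call their abscissae $s_1<s_2<s_3$.

At $s_2$, their triangle contains the vertical segment $|y-s_2^2|\le h^2/2$. The sides of the triangle and the parabola have slopes in $[0,1]$. Hence the triangle contains the segment $|y-s^2|\le h^2/4$ whenever $|s-s_2|\le h^2/4$.

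Rescale such a segment to $\mathbb I$, so that $w\ge\mathbf 1_{[0,1]}$. Gauss quadrature with an odd number $k\in\{d+1,d+2\}$ of nodes shows that $\int_{\mathbb I}w-1$ is at least half the central weight, which is at least $c/d$. Integrating over $s$ gives the bound $ch^4/d$. ∎

For the same system, Theorem 3 gives error $C\exp(-cd^\beta)$ with one curved split.

## 3 Splitting time and state space along a hypersurface

### 3.1 Sum-of-squares relaxation

A polynomial $\varphi(t,x)$ of degree at most $d$ splits $Z$ into the two cells $\{\pm\varphi\ge0\}$. The flux through their interface is $\mathcal L\varphi$. The program of [1] becomes
$$
\begin{aligned}
p_d(\varphi)=\inf\ &\sum_\pm\int_{X\cap\{\pm\varphi(0,\cdot)\ge0\}}w_\pm\,d\lambda\\
\text{s.t. }&-\mathcal Lv_\pm\in Q_d(g^Z,g^U,\pm\varphi),\\
&w_\pm,\ \ w_\pm-v_\pm(0,\cdot)-1\in Q_d(g^X,\pm\varphi(0,\cdot)),\\
&v_\pm(T,\cdot)\in Q_d(g^{X_T},\pm\varphi(T,\cdot)),\\
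&\pm(v_--v_+)\in Q_d(g^Z,g^U,\varphi,-\varphi,\pm\mathcal L\varphi),
\end{aligned}\tag{1}
$$
where $v_\pm,w_\pm$ have degree at most $d$. It is a semidefinite program of size $\mathrm{poly}(d)$. It is sound without any transversality assumption.

**Lemma 1.** *For a feasible point of (1), let $v=v_\pm$ on $\{\pm\varphi>0\}$ and $v=\max(v_+,v_-)$ on $\{\varphi=0\}$. Then $S=Z\cap\{v\ge0\}$ is a $0$-enclosure of complexity at most $3d+C$, and the objective is at least $\lambda(S_0)\ge\lambda(X_0)$.*

*Proof.* It suffices to show that $h(t)=v(t,x(t))$ is nonincreasing along trajectories in $X$. By bisection, this follows if $\limsup_{s\to t}(h(s)-h(t))/(s-t)\le0$ for every $t$. This is clear where $\varphi\ne0$.

Where $\varphi=0$, both $\mathcal Lv_\pm$ are nonpositive for all $u$. If $v_+=v_-$ at the point, the inequality holds because it holds for both branches. If $v_+>v_-$, the last constraint forces $\mathcal L\varphi<0$ for all $u$. The trajectory then crosses from $\{\varphi>0\}$ to $\{\varphi<0\}$, so $h$ follows $v_+$ up to time $t$ and jumps down afterwards. The case $v_->v_+$ is symmetric. ∎

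We call $\varphi$ *certified at degree $d$* if $v_+=0$, $v_-=-1$, $w_+=1$, $w_-=0$ is feasible in (1). This amounts to
$$-1\in Q_d(g^Z,g^U,\varphi,-\varphi,\mathcal L\varphi),\qquad-1\in Q_d(g^{X_T},-\varphi(T,\cdot)).\tag{2}$$
In that case $Y(\varphi)=X\cap\{\varphi(0,\cdot)\ge0\}$ contains $X_0$, and $p_d(\varphi)\le\lambda(Y(\varphi))$.

### 3.2 Rational approximation

Following Newman [11], put
$$\pi(s)=\prod_{j=-J}^J(s+2^j)^J,\qquad\chi_J(s)=\frac{\pi(s)^2}{\pi(s)^2+\pi(-s)^2}.$$
The denominator is at least $1$, and $0\le\chi_J\le1$. For $2^{-J}\le s\le2^J$, one factor gives $|\pi(-s)|\le3^{-J}\pi(s)$. Therefore
$$|\chi_J(s)-\mathbf 1_{s>0}|\le2^{-J}\quad\text{for }2^{-J}\le|s|\le2^J.\tag{3}$$

We also use a *truncation* step. Suppose that $|F|\le1$ on a cube and $|R-F|\le\eta\le1$ outside a set of measure $\eta$. Then $R/(1+\eta R^2)$ is bounded by $\eta^{-1/2}$, so it is within $C\sqrt\eta$ of $F$ in $L^1$.

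A construction is *effective* if, for inputs defined over $\mathbb Q$, it runs in time polynomial in their bit size and in the argument of its $\mathrm{poly}$ bound.

**Lemma 2.** *Let $F:\mathbb I^{k+l}\to\mathbb I$ have complexity $N$, and let $\bar F$ be its mean over the last $l\ge0$ variables. For every $K\ge1$ there is a rational function $R$ of degree $\mathrm{poly}(N+K)$ with $\|\bar F-R\|_{L^1(\mathbb I^k)}\le2^{-K}$. The construction is effective.*

*Proof.* Here $\mathrm{poly}$ means $\mathrm{poly}(N+K)$.

*Step 1: separating one variable.* Write the argument of $F$ as $x=(x',y)$ with $y\in\mathbb I$. We claim that $F$ is within $2^{-K}$ in $L^1$ of a sum of $\mathrm{poly}$ terms
$$F_i(x')\,\psi_i\big(\alpha_i(x')y+\beta_i(x')\big)\tag{4}$$
with the following properties:

* $F_i,\alpha_i,\beta_i$ have complexity $\mathrm{poly}$, with $|F_i|\le1$, $\alpha_i\ge1/2$ and $\alpha_i,|\beta_i|\le2^{\mathrm{poly}}$;
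* $\alpha_iy+\beta_i\in[0,1]$ implies $y\in\mathbb I$;
* $\psi_i$ is the indicator of a subinterval of $[0,1]$ times a polynomial of degree $\mathrm{poly}$ with coefficients at most $2^{\mathrm{poly}}$.

Let $P(x,w)\neq0$ be a squarefree polynomial of degree at most $N$ vanishing on the graph of $F$. Where $F$ is continuous and $P_w(x,F)\ne0$, implicit differentiation gives
$$\partial_y^jF=P_j(x,F)/P_w(x,F)^{2j-1},\qquad\deg P_j\le2jN.$$
Fix an integer $r$. Take a cylindrical decomposition adapted to the graph and to the signs of $P_w$ and $P_{r+1}$. Each open cell of the domain is a band $a(x')<y<b(x')$ over a base cell. On it, $F$ is continuous and $P_w(x,F)$ has constant sign. This sign is not zero, since the resultant of $P$ and $P_w$ in $w$ is a nonzero polynomial. Thus $\partial_y^rF$ is monotone in $y$.

Consider a point at distance $\varrho$ from $\{a,b\}$. On one side of it, $\partial_y^rF$ keeps its sign and does not decrease in modulus. An $r$-th finite difference on that side gives $|\partial_y^rF|\le(2r/\varrho)^r$. Hence, on an interval of length at most $\varrho/12$ at distance $\varrho$ from $\{a,b\}$, interpolation at $r$ equally spaced nodes has error at most $(r/6)^r/r!\le2^{-r}$.

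Use the coordinate $(y-a)/(b-a)$, and cut $[2^{-r},1-2^{-r}]$ into $O(r)$ such intervals by dividing dyadic intervals into twelve. Discard the part of the base where $b-a<2^{-r}$. The Lagrange formula gives terms of the form (4), where $F_i$ is the value of $F$ at a node. Off the retained base put $F_i=0$ and $(a,b)=(-1,1)$. The total error is $\mathrm{poly}(N+r)2^{-r}$, so $r=C(N+K)$ proves the claim.

*Step 2: the case $l=0$.* We use induction on $k$. For $k=0$, round the constant $F$. For $k\ge1$, consider a term (4) whose interval is $[\theta,\theta']$.

By induction and scaling, $F_i,\alpha_i,\beta_i$ have rational approximations of degree $\mathrm{poly}(N+K+J)$ that are accurate to $2^{-J}$ outside a set of measure $2^{-J}$. Substitute them in (4), and replace the indicator by $\chi_J(s-\theta)\chi_J(\theta'-s)$. Since $\alpha_i\ge1/2$, the argument of $\psi_i$ is at distance at least $4\cdot2^{-J}$ from $\theta$ and $\theta'$ outside a set of measure $C2^{-J}$. Off these exceptional sets, (3) bounds the error by $2^{\mathrm{poly}-J}$ for large $J$. Take $J=\mathrm{poly}$ large enough, sum the terms and truncate. Starting from a fixed multiple of $K$ gives the required accuracy.

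*Step 3: the case $l>0$.* The mean of (4) over $y$ is $(\int\psi_i)\,F_i/(2\alpha_i)$. Apply induction on $l$ to the functions $F_i/(2\alpha_i)$.

The recursion has bounded depth. Each level uses (F1) and arithmetic on polynomially many polynomials of polynomial size. Hence it is effective. ∎

To control $\mathcal L\varphi$ we must also approximate derivatives. Let $\vartheta$ be the probability density on $\mathbb I^k$ proportional to $\prod(1-z_i^2)^3$, and write $F_\delta(x)=\int F(x+\delta z)\vartheta(z)\,dz$.

**Lemma 3.** *Fix a box in $\mathbb R^k$. Let $F$ be the mean over $\mathbb I^l$, $l\ge0$, of a function $\mathbb R^k\times\mathbb I^l\to\mathbb I$ of complexity $N$, and let $2^{-N}\le\delta\le1$. There are polynomials $A,B$ of degree $\mathrm{poly}(N)$ such that, on the box,*
$$1\le B\le2^{\mathrm{poly}(N)},\qquad\|F_\delta-A/B\|_{C^1}\le2^{-N}.$$
*The construction is effective.*

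*Proof.* Rescale so that the box lies in $\frac12\mathbb I^k$. The second derivatives of $F_\delta$ are at most $H=C4^N$. Let $h=2^{-J}$. Lemma 2 gives $A_0/B_0$ of degree $D=\mathrm{poly}(N+J)$ within $h^{k+2}$ of $F_\delta$ in $L^1(\mathbb I^k)$. With $e(z)=(1,z)^\top$, define
$$\mathsf M(x)=\int_{\mathbb I^k}ee^\top B_0(x+hz)^2dz,\qquad\mathsf m(x)=\int_{\mathbb I^k}e\,(A_0B_0)(x+hz)\,dz.$$
Let $R$ be the first entry of $\mathsf M^{-1}\mathsf m$. It is rational of degree $O(D)$, with denominator $\det\mathsf M$. It is linear in $A_0$, and $R=L$ whenever $A_0=LB_0$ with $L$ affine.

Fix $x_0$ in the box and put $Q=x_0+h\mathbb I^k$. Scale $A_0,B_0$ so that $\|B_0\|_Q=1$, which does not change $R$. Since $|B_0|\ge1/2$ on a subcube of relative side $1/\mathrm{poly}(D)$, we have $\|\mathsf M(x_0)^{-1}\|\le\mathrm{poly}(D)$. By (F2), $\|\nabla\mathsf M(x_0)\|\le\mathrm{poly}(D)/h$.

Let $L$ be the affine Taylor polynomial of $F_\delta$ at $x_0$. The mean of $|A_0-LB_0|$ on $Q$ is at most $CHh^2$. By (F2), the vector $\mathsf m$ formed from $A_0-LB_0$ has size at most $\mathrm{poly}(D)Hh^2$ at $x_0$, and its gradient is at most $\mathrm{poly}(D)Hh$. Thus $R-L$ and its gradient are at most $\mathrm{poly}(D)Hh$ at $x_0$. This is below $2^{-N}$ for $J=CN$.

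Finally, scale $B_0$ to have largest coefficient $1$. Then $\|B_0\|_Q\ge2^{-\mathrm{poly}(N)}$ by (F2), so $\det\mathsf M$ lies between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$ on the box. Take for $B$ a suitable constant multiple of it. ∎

### 3.3 Degree of the certificates

Let $\mathcal T=\{\sigma_0+\sigma_1(1-|x|^2):\sigma_0,\sigma_1\text{ SOS}\}$ and $\mathcal T^+=\mathcal T+(0,\infty)$. Both are closed under sums and products. The cone $\mathcal T$ contains each $1-x_i^2$, as well as the corresponding cone in fewer variables.

**Lemma 4.** *Let $p$ have degree at most $N$, with $1\le p\le2^N$ on $\mathbb I^k$. There is $q$ such that $q$ and $qp$ lie in $\mathcal T^+$, with representations of degree $\mathrm{poly}(N)$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $x=(x',y)$, $m_0=(1,\dots,y^N)^\top$ and $m_1=(1,\dots,y^{N-1})^\top$. For symmetric $G=\operatorname{diag}(G_0,G_1)$ put
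$$\mathcal A(G)=m_0^\top G_0m_0+(1-y^2)\,m_1^\top G_1m_1.$$
With $\mu=1/(4N+8)$, the polynomial $\tilde p=p-\frac12-\mu\mathcal A(\mathrm{Id})$ is at least $1/4$ on the cube.

*A pointwise Gram matrix.* For $x'\in\mathbb I^{k-1}$, the polynomial $\zeta^{2N}\tilde p(x',(\zeta+\zeta^{-1})/2)$ has exactly $2N$ roots $\zeta_j$ in the open unit disc, counted with multiplicity. Write $\prod(1-\zeta_j\zeta)=\sum h_j\zeta^j$. The $h_j$ are real and $h_0=1$. By the Fejér–Riesz theorem,
$$\tilde p(x',\cos\theta)=\gamma\Big|\sum h_je^{i(j-N)\theta}\Big|^2,\qquad\gamma=\frac{\bar p(x')}{\sum h_j^2},$$
where $\bar p$, a polynomial, is the mean of the left side over $\theta$. The sum inside the modulus equals $a_0^\top m_0(\cos\theta)+i\sin\theta\,a_1^\top m_1(\cos\theta)$, with $a_0,a_1$ linear in the $h_j$. Hence $G=\gamma\operatorname{diag}(a_0a_0^\top,a_1a_1^\top)+\mu\,\mathrm{Id}$ satisfies
$$\mathcal A(G)=p-\tfrac12,\qquad G\succeq\mu\,\mathrm{Id}.$$

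Take a cylindrical decomposition adapted to the sets of roots of each multiplicity. It numbers the roots so that their real and imaginary parts are functions of complexity $\mathrm{poly}(N)$. Reading each $h_j$ as a real part, $G$ is a rational expression of degree $\mathrm{poly}(N)$ in these functions, with denominator at least $1$. Its size and Lipschitz constant on $\{|\zeta_j|\le2\}$ are at most $2^{\mathrm{poly}(N)}$. Lemma 2 and truncation therefore give a symmetric block-diagonal $A/B$, with scalar $B$ and degree $D=\mathrm{poly}(N+K)$, within $2^{-K}$ of $G$ in $L^1$. Normalize $B$ to have largest coefficient $1$.

*A polynomial Gram matrix.* For $z\in\mathbb I^{k-1}$ put $x_z=(1-\delta)x'+\delta z$, and define
$$b(x')=\int B(x_z)^2dz,\qquad\tilde A(x')=\int(AB)(x_z)\,dz.$$
By (F2), the probability density $B(x_z)^2/b(x')$ is at most $\mathrm{poly}(D)$. So $\tilde A/b$ is uniformly within $\mathrm{poly}(D)\delta^{-k}2^{-K}$ of the average $\bar G$ of $G(x_z)$ for this density. We have $\bar G\succeq\mu\,\mathrm{Id}$, and the coefficients of $\mathcal A(\bar G)$ are within $2^{\mathrm{poly}(N)}\delta$ of those of $p(x',\cdot)-\frac12$.

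Let $E$ be a linear right inverse of $\mathcal A$ that places each coefficient in one entry, or two symmetric entries, of $G_0$. Put $\hat G=\tilde A+E\big(b(p-\frac12)-\mathcal A(\tilde A)\big)$. Choosing first $\delta=2^{-\mathrm{poly}(N)}$ and then $K=\mathrm{poly}(N)$ gives
$$\mathcal A(\hat G)=b\,(p-\tfrac12),\qquad\hat G\succeq\tfrac12\mu b\,\mathrm{Id}\ \text{ on }\mathbb I^{k-1}.$$
By (F2), $b$ lies between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$ there. So do the leading principal minors $\Delta$ of the two blocks of $\hat G$.

*Induction.* The induction hypothesis gives multipliers $q_b$ and $q_\Delta$ for these polynomials. Jacobi's diagonalization writes $\mathcal A(\hat G)$ as a sum of terms $\tau/(\Delta_{j-1}\Delta_j)$. Here $\Delta_{j-1},\Delta_j$ are consecutive minors of a block, $\Delta_0=1$, and $\tau$ is a polynomial square or $1-y^2$ times one. Put $q=q_bb\prod_\Delta q_\Delta^2\Delta$. Then $q\in\mathcal T^+$ and $q\,(p-\frac12)\in\mathcal T$, so $qp\in\mathcal T^+$. All degrees are $\mathrm{poly}(N)$. ∎

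**Lemma 5.** *Let $h_1,\dots,h_s$, $s\le N$, have degree at most $N$. Suppose that $|h_j|\le2^N$ and $\min_jh_j\le-2^{-N}$ throughout $\mathbb I^k$. Then $-1\in Q_d(h_1,\dots,h_s,1-|x|^2)$ with $d=\mathrm{poly}(N)$.*

*Proof.* Let $J=3N+2$. By (3), each term of $-\sum h_j\chi_J(-h_j)$ is at least $-2^{N-J}$, and at each point one term is at least $2^{-N-1}$. So the sum is at least $2^{-N-2}$. Clearing denominators and scaling gives $p=-\sum\sigma_jh_j$, with $\sigma_j$ SOS of degree $\mathrm{poly}(N)$ and $1\le p\le2^{\mathrm{poly}(N)}$.

Take $q$ from Lemma 4 and put $e=q+qp$. Both $e$ and $ep=qp+qp^2$ lie in $\mathcal T^+$. Hence $e^2p=c+\tau$ with $c>0$ and $\tau\in\mathcal T$, that is, $-c=\tau+\sum e^2\sigma_jh_j$. ∎

### 3.4 Optimality of a single split

The next lemma turns a monotone function into a certified split. Only an approximation of the function has to be semialgebraic, and the approximation need not be monotone.

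**Lemma 6.** *Let $0<r\le1/8$. Let $W:[0,T]\times\mathbb R^n\to[0,1]$ be $C$-Lipschitz with $W(T,\cdot)=0$ on $X_T$. Assume $\mathcal LW\ge0$ for all $u\in U$ at almost every point with $x\in X^r$ and $r<W<5r$. Let $W'$ take values in $[0,1]$, have complexity $N$, and satisfy $|W-W'|\le cr^2$ with $c$ small enough.*

*Then there is $\varphi$, certified at degree $\mathrm{poly}(N+\log(1/r))$, with $Y(\varphi)\subset\{W(0,\cdot)\le4r\}$. It is constructed effectively from $W'$ and $r$.*

*Proof.* Let $\delta=c_1r$. Compose $W$ and $W'$ with $t\mapsto T(t+2\delta)/(T+4\delta)$, which maps $[-\delta,T+\delta]$ into $(0,T)$. Mollify both at scale $\delta$, and call the results $F$ and $F'$. Since $W$ and $f$ are Lipschitz, for small $c_1$ we have on $Z$
$$|F-W|\le C\delta,\qquad\mathcal LF\ge-C\delta\ \text{ where }\tfrac32r\le W\le4r.\tag{5}$$
Moreover, $\|F-F'\|_{C^1}\le Ccr^2/\delta$. Choose $c_1$ small, then $c$ small, and apply Lemma 3 to $F'$ on $[0,T]\times\mathcal B$. We obtain $R=A/B$, with $1\le B\le2^{\mathrm{poly}}$, such that on $Z$
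$$|R-W|\le r/4,\qquad\mathcal LR\ge-r/(2T)\ \text{ where }\tfrac32r\le W\le4r.$$

Put $G=3r-rt/T-R$ and $\varphi=BG$. On $Z$:

* $G\ge0$ implies $W\le4r$;
* $G(T,\cdot)\ge r$ on $X_T$;
* $|G|\le r/4$ implies $\frac32r\le W\le\frac72r$, and hence $\mathcal LG\le-r/(2T)$.

We have $\mathcal L\varphi=B\,\mathcal LG+G\,\mathcal LB$, where $|G|\le|\varphi|$ and $|\mathcal LB|\le2^{\mathrm{poly}}$. Therefore
$$\min(\varphi,-\varphi,\mathcal L\varphi)\le-2^{-\mathrm{poly}}\quad\text{on }Z\times U.\tag{6}$$

The sum of $t(T-t)$ and the ball constraints of $X$ and $U$ is a ball constraint in $(t,x,u)$. Rescale this ball to the unit ball. By (F2), the polynomials $\varphi$ and $\mathcal L\varphi$ are $2^{\mathrm{poly}}$-Lipschitz on the surrounding cube. So (6) persists, with half the margin, within distance $2^{-\mathrm{poly}}$ of $Z\times U$. Elsewhere in the cube, the Łojasiewicz inequality for the fixed polynomials $g^Z,g^U$ shows that one of them is at most $-2^{-\mathrm{poly}}$.

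Lemma 5 now gives the first membership in (2). The second follows in the same way from $\varphi(T,\cdot)\ge r$ on $X_T$. ∎

Fix an integer $k_0\ge\Lambda(1+T)$. For an enclosure $S$ put
$$\Delta_S(t,x)=\inf_{(t',x')\in S}\big(|x-x'|+M|t-t'|\big),\qquad W_S=(1+t)^{k_0}\Delta_S.$$

**Lemma 7.** *(i) If $S$ is a $\rho$-enclosure, then $\mathcal LW_S\ge0$ for all $u$ at every point of differentiability with $0<t<T$ and $\operatorname{dist}(x,X)+\Delta_S<\rho$.*

*(ii) If the state constraints are inactive, then for each $\eta>0$ there is a polynomial $P$ over $\mathbb Q$ with $P\le\eta$ on $\mathcal R$, and with $P\ge\operatorname{dist}(\cdot,\mathcal R)-\eta$ and $\mathcal LP>0$ on $[0,T]\times\mathcal B\times U$.*

*Proof.* (i) Let $x(\cdot)$ pass through $(t,x)$ with the constant control $u$. Let $0<\tau<t/2$ be small, and let $(t',x')\in S$ nearly attain $\Delta_S(t,x)$.

If $t'\ge\tau$, follow $u$ backwards from $(t',x')$ for time $\tau$. This trajectory stays in $X^\rho$, hence in $S$. By Gronwall's inequality, the expression defining $\Delta_S$ grows by a factor of at most $e^{\Lambda\tau}$. If $t'<\tau$, keep $(t',x')$ fixed. The time term then drops by $M\tau$, and the space term grows by at most $M\tau$.

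Thus $\Delta_S(t-\tau,x(t-\tau))\le e^{\Lambda\tau}\Delta_S(t,x)$. This gives $\mathcal L\Delta_S\ge-\Lambda\Delta_S$ and $\mathcal LW_S\ge0$.

(ii) Now every trajectory ending in $\mathcal R$ starts in $\mathcal R$, so the same argument gives $\mathcal LW_{\mathcal R}\ge0$ almost everywhere. Mollify as in (5), add $2C\delta t$, and approximate in $C^1$ by a polynomial. ∎

**Theorem 1.** *Let $S$ be a $\rho$-enclosure of complexity $N$ with $\rho>0$, and let $0<\varepsilon<1$. There are a split $\varphi$ and a degree $d=\mathrm{poly}(N+\log(1/\rho)+\log(1/\varepsilon))$ such that*
$$p_d(\varphi)\le\lambda(S_0\cap X)+\varepsilon.$$
*If the state constraints are strictly inactive, the same holds for every $0$-enclosure, with $d=\mathrm{poly}(N+\log(1/\varepsilon))$.*

*Proof.* Let $r\le\rho/8$. By Lemma 7(i) and (F1), Lemma 6 applies to $W=W'=\min(1,W_S)$.

If $x\in Y(\varphi)$, some $(t',x')\in S$ satisfies $|x-x'|+Mt'<5r$. A backward trajectory from this point to time $0$ stays within $5r$ of $x$, hence in $X^\rho$. So $x\in S_0^{5r}$. By (F3), $\lambda(Y(\varphi))\le\lambda(S_0\cap X)+\mathrm{poly}(N)\,r$. Take $r=\min(\rho/8,\varepsilon/\mathrm{poly}(N))$.

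For the second claim, fix $\eta$ so small that $\{P\le\eta\}\cap([0,T]\times\mathcal B)\subset Z$, with $P$ from Lemma 7(ii). A trajectory in $X^1$ that ends in $\{P\le\eta\}$ stays in this set, hence in $X$. So $S\cap\{P\le\eta\}$ is a $1$-enclosure of complexity $N+C$, and the first claim applies. ∎

Lemma 1 is the converse. Let $N^\star(\varepsilon)$ be the least complexity of a $0$-enclosure with volume error at most $\varepsilon$. Let $d^\star(\varepsilon)$ be the least degree at which some split gives $p_d(\varphi)\le\lambda(X_0)+\varepsilon$. For strictly inactive constraints,
$$N^\star(2\varepsilon)\le3d^\star(\varepsilon)+C,\qquad d^\star(2\varepsilon)\le\mathrm{poly}\big(N^\star(\varepsilon)+\log(1/\varepsilon)\big).$$

## 4 Finding the split

Theorem 1 starts from a given enclosure. We now compute a split from the system alone. We start with the reachability relation over a very short time and compose it with itself repeatedly. Composition makes the complexity grow, so after each step we reduce it by solving a convex problem.

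### 4.1 The reachability relation

Fix one of the following two *violation functions* $\nu:[0,T]\times\mathbb R^n\to[0,1]$.

* For any system, $\nu=\min(1,\operatorname{dist}(x,X))$.
* For inactive constraints, we may instead take $P$ from Lemma 7(ii) with $\eta=1/4$. Let $\nu$ be $2P-\frac12$ clipped to $[0,1]$ on $\mathcal B$, and $1$ outside $\mathcal B$. This *monotone* choice is nondecreasing along trajectories.

Both are Lipschitz and semialgebraic, vanish on $\mathcal R$, and equal $1$ for $x\notin X^1$. Put
$$V(t,x)=\min\Big(1,\ \min_{x(\cdot)}\max\big(\sup\nu,\ \operatorname{dist}(x(T),X_T)\big)\Big),$$
where $x(\cdot)$ runs over the trajectories from $(t,x)$ and the supremum is taken along $x(\cdot)$. The sets $X_0(\rho)=X\cap\{V(0,\cdot)\le\rho\}$ decrease to $X_0$ as $\rho\to0$.

Let $\Omega$ be the set of $\xi=(t,x,s,y,\omega)$ with $0\le t\le s\le T$, $x,y\in\mathcal B$ and $0\le\omega\le1$. The *reachability relation* is the compact set
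$$\Gamma=\{\xi\in\Omega:\ \omega=1,\text{ or a trajectory with }\sup\nu\le\omega\text{ joins }(t,x)\text{ to }(s,y)\}.$$
Let $\kappa(\eta)$ be the least complexity of a set within Hausdorff distance $\eta$ of $\Gamma$.

For $0<\tau\le T$ and a large constant $C_0$, consider the norm
$$\|\xi\|_\tau=\frac{C_0}{\tau}(|t|+|x|+|s|)+\max\Big(\frac{|y|}\tau,|\omega|\Big).$$

**Lemma 8.** *The distance from $\xi\in\Omega$ to $\Gamma$ in this norm is*
$$D_\tau(\xi)=\min\Big(1-\omega,\ \min_{x(\cdot)}\max\Big(\frac{|x(s)-y|}\tau,\ \sup\nu-\omega\Big)\Big),$$
*where $x(\cdot)$ runs over the trajectories on $[t,s]$ from $x$. It is attained at a point with the same $(t,x,s)$.*

*Proof.* By Gronwall's inequality, $D_\tau$ is $1$-Lipschitz in this norm if $C_0$ is large. It vanishes on $\Gamma$, so it is at most the distance. If $D_\tau=1-\omega$, the point $(t,x,s,y,1)$ attains it. Otherwise a minimizing trajectory has $\sup\nu<1$ and stays in $\mathcal B$. Then $(t,x,s,x(s),\omega+D_\tau)\in\Gamma$ attains it. ∎

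### 4.2 The algorithm

For an integer $J$ and $0\le j\le J$, put $\tau_j=6^{j-J}T$ and $\Omega_j=\Omega\cap\{s-t\le\tau_j\}$. For large constants $C_1,C_2,C_3$, put
$$e_0=C_2\tau_0,\qquad e_j'=(1+C_3\tau_{j+1})e_j,\qquad e_{j+1}=3e_j'.$$
Since $\sum\tau_j\le2T$, we have $e_J\le C2^{-J}$.

**Algorithm 1** (input $\rho$).

1. Take the least $J$ with $2^{-J}\le c\rho^2$. Let $\Gamma_0$ be the set of $\xi\in\Omega_0$ such that either $\omega=1$, or $\nu(t,x)\le\omega$ and $y-x$ is within $C_1\tau_0^2$ of $(s-t)\operatorname{conv}f(t,x,U)$.
2. For $j=0,\dots,J-1$:
   * *Compose.* Put $t_i=t+i(s-t)/6$. Let $\Sigma$ be the set of $\xi\in\Omega_{j+1}$ for which there are $x_0=x,x_1,\dots,x_6=y$ with $(t_i,x_i,t_{i+1},x_{i+1},\omega)\in\Gamma_j$ for $0\le i\le5$. Let $\Sigma'$ be the set of points of $\Omega_{j+1}$ at $\|\cdot\|_{\tau_{j+1}}$-distance at least $2e_j'$ from $\Sigma$.
   * *Compress.* For $k=1,2,\dots$, search by the ellipsoid method for a polynomial $p$ of degree at most $k$ that is positive on $\Sigma$ and negative on $\Sigma'$. Put $\Gamma_{j+1}=\Omega_{j+1}\cap\{p>0\}$.
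3. Put $W'(t,x)=\inf\{\max(\omega,\operatorname{dist}(y,X_T)):(t,x,T,y,\omega)\in\Gamma_J\}$ for $x\in\mathcal B$, and $W'=1$ otherwise. Return the split that Lemma 6 constructs from $W'$ and $r=\rho/4$.

**Theorem 2.** *Let $\rho\le1/2$ be a power of $2$, and put $N=\kappa(c\rho^{11})+\log(1/\rho)$. There is a split $\varphi$, certified at degree $d=\mathrm{poly}(N)$, with*
$$X_0\subset Y(\varphi)\subset X_0(\rho),\qquad p_d(\varphi)\le\lambda(X_0(\rho)).$$
*If the system has rational data, Algorithm 1 computes it in $\mathrm{poly}(N)$ bit operations, without knowing $\kappa$.*

*Proof.* *Accuracy.* We show by induction that
$$\Gamma\cap\Omega_j\subset\Gamma_j\subset\{D_{\tau_j}\le e_j\}.\tag{7}$$
Over a time at most $\tau_0$, freezing $(t,x)$ in $f$ changes an endpoint by $O(\tau_0^2)$, and $\nu$ varies by $O(\tau_0)$. This gives (7) for $j=0$.

Assume (7) for $j$. Cutting trajectories into six pieces shows that $\Gamma\cap\Omega_{j+1}\subset\Sigma$. Conversely, let $\xi\in\Sigma$. Either $1-\omega\le e_j$, or each of the six pieces is realized by a trajectory with endpoint error at most $\tau_je_j$ and $\sup\nu\le\omega+e_j$. In the second case, concatenate their controls. The resulting trajectory stays within $e^{\Lambda\tau_{j+1}}\tau_{j+1}e_j$ of the pieces, and ends within this distance of $y$. As $\nu$ is Lipschitz, in both cases $D_{\tau_{j+1}}(\xi)\le e_j'$.

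By Lemma 8, the distance from a point of $\Omega_{j+1}$ to $\Gamma$ is attained in $\Gamma\cap\Omega_{j+1}\subset\Sigma$. Therefore
$$D_{\tau_{j+1}}\le e_j'\ \text{ on }\Sigma,\qquad D_{\tau_{j+1}}\ge2e_j'\ \text{ on }\Sigma'.\tag{8}$$
Any separating $p$ gives $\Sigma\subset\Gamma_{j+1}\subset\Omega_{j+1}\setminus\Sigma'$. Hence $D_{\tau_{j+1}}\le3e_j'$ on $\Gamma_{j+1}$, which proves (7).

*A separating polynomial of low degree exists.* Let $\Gamma'$ attain $\kappa(c\rho^{11})$. We have $\tau_{j+1}e_j'\ge c\,36^{-J}$ and $2\log_236<11$. So, if the constant in $N$ is small enough, the $\|\cdot\|_{\tau_{j+1}}$-distance to $\Gamma'$ is within $e_j'/8$ of $D_{\tau_{j+1}}$. This distance has complexity $\mathrm{poly}(N)$ and Lipschitz constant $C/\tau_{j+1}$.

Truncate it at $1$ and apply Lemma 3 with $\delta=c\tau_{j+1}e_j'$. We get $A/B$ within $e_j'/4$ of $\min(1,D_{\tau_{j+1}})$ on $\Omega$. Since $2e_j'\le1$, (8) shows that
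$$p^\star=\frac{12}{e_j'}\Big(\frac32e_j'B-A\Big)$$
is at least $3$ on $\Sigma$ and at most $-3$ on $\Sigma'$. Its degree is $\mathrm{poly}(N)$ and its coefficients are at most $2^{\mathrm{poly}(N)}$.

*A separating polynomial can be found.* Let $\mathcal K_k$ be the convex set of polynomials of degree at most $k$, with coefficients bounded by $2^k$, that are at least $2$ on $\Sigma$ and at most $-2$ on $\Sigma'$. For all $k$ above some $\mathrm{poly}(N)$, it contains a ball of radius $2^{-Ck}$ about $p^\star$.

Consider a rational centre $p$ of the ellipsoid method. If it violates a coefficient bound, cut along that bound. Otherwise use (F1) to test whether $p\ge1$ on $\Sigma$ and $p\le-1$ on $\Sigma'$, and stop if so. If the test fails, (F1) provides a violating point. Round that point to $O(k)$ bits, so that the value of every polynomial within the coefficient bounds changes by less than $1/4$. Evaluation at the rounded point separates $p$ from $\mathcal K_k$.

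After $\mathrm{poly}(k)$ cuts, the ellipsoid has smaller volume than a ball of radius $2^{-Ck}$ [19, Section 3.2], and we pass to $k+1$. So the search stops at some $k=\mathrm{poly}(N)$. Round the coefficients of the result to $O(k)$ bits, which preserves its signs on $\Sigma$ and $\Sigma'$. Thus every $\Gamma_j$ has complexity and bit size $\mathrm{poly}(N)$, with a bound independent of $j$, and the loop takes time $\mathrm{poly}(N)$.

*The last step.* By (7), $W'\le V\le W'+(1+T)e_J$. The function $V$ is Lipschitz and vanishes on $\{T\}\times X_T$. Along any trajectory,
$$V(t,x)\le\max\Big(\sup_{[t,t+\tau]}\nu,\ V(t+\tau,x(t+\tau))\Big).$$
For the first choice of $\nu$, the first entry is below $V(t,x)$ when $x\in X^r$, $V(t,x)>r$ and $\tau$ is small. For the monotone choice, it never exceeds the second entry. In both cases $\mathcal LV\ge0$ where Lemma 6 requires it. That lemma, with $W=V$, finishes the proof. ∎

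## 5 Examples

### 5.1 Low complexity

**Theorem 3.** *Suppose that*

* *(a) $f$ does not depend on $u$, with arbitrary state constraints,*

*or that the state constraints are inactive and one of the following holds:*

* *(b) $f=f_0(t,x)+G(t,x)u$, where $U$ is the unit ball and $G$ has rank $n$ everywhere;*
* *(c) $f=A(t)x+b(t,u)$, with arbitrary $U$;*
* *(d) $f=(u_1,u_2,u_1x_2-u_2x_1)$ is the Brockett integrator and $U$ is the unit disc.*

*Then for $0<\varepsilon\le1/10$ there is a split $\varphi$, certified at degree $d=\mathrm{poly}(\log(1/\varepsilon))$, with*
$$\lambda(X_0)\le p_d(\varphi)\le\lambda(Y(\varphi))\le\lambda(X_0)+\varepsilon.$$
*For rational data, Algorithm 1 computes it in time $\mathrm{poly}(\log(1/\varepsilon))$.*

*Proof.* We first show that $\kappa(\eta)\le\mathrm{poly}(\log(1/\eta))$. This holds whenever $\Gamma$ is subanalytic. Indeed, by the uniformization theorem [20, Theorem 0.1], a compact subanalytic set is a finite union of images of cubes under maps analytic near those cubes. Approximate the maps within $\eta$ by polynomials of degree $O(\log(1/\eta))$ and use (F1).

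(a) Use the first choice of $\nu$. The triples $(t,x,s)$ whose solution stays in $X^1$ form a compact set, near which the flow is analytic. So $\Gamma$ is defined by a first-order formula from analytic functions restricted to compact semialgebraic sets. Bounded subanalytic sets are closed under projections and differences [20], so $\Gamma$ is subanalytic.

In the other cases, use the monotone $\nu$. Backward trajectories from the compact set $K=\{P\le3/4\}\cap([0,T]\times\mathcal B)$ stay in $K\subset[0,T]\times X^1$. For $(s,y)\in K$, let $\mathcal X(t,s,y)$ be the set of states at time $t\le s$ from which $(s,y)$ is reachable. Let $\Gamma^\circ$ be the graph of $\mathcal X$. Apart from the slice $\omega=1$, the set $\Gamma$ consists of the points of $\Gamma^\circ$ together with any $\omega\in[\nu(s,y),1]$. Since $\nu$ is Lipschitz, it suffices to approximate $\Gamma^\circ$.

(b) By the maximum principle, every boundary point of $\mathcal X(t,s,y)$ lies on an extremal of the Hamiltonian $p\cdot f_0+|G^\top p|$ with $|p(s)|=1$. This Hamiltonian is analytic for $p\ne0$. So the endpoints of these extremals form a compact subanalytic set $E\subset\Gamma^\circ$.

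Let $(t,x,s,y)\in\Gamma^\circ\setminus E$. For nearby $(t',s',y')$, a small ball about $x$ meets $\mathcal X(t',s',y')$, by continuity, and misses its boundary. The ball is therefore contained in it. Thus $\Gamma^\circ\setminus E$ is open and closed in the complement of $E$ within $\{0\le t\le s,\ x\in\mathcal B,\ (s,y)\in K\}$. It is a union of components of a bounded subanalytic set, so $\Gamma^\circ$ is subanalytic.

(c) Let $\Phi$ be the transition matrix. The set $\mathcal X(t,s,y)$ is convex, with support function
$$h(t,s,y,p)=p^\top\Phi(t,s)y+\int_t^s\max_{u\in U}\big(-p^\top\Phi(t,\sigma)b(\sigma,u)\big)\,d\sigma.$$
Replace the entire function $\Phi$ by a Taylor polynomial of degree $O(\log(1/\eta))$. The integrand then has complexity $\mathrm{poly}(\log(1/\eta))$. Since $h$ is Lipschitz on bounded sets, Lemma 3 gives a rational $\tilde h$ of degree $\mathrm{poly}(\log(1/\eta))$ within $\eta/2$ of $h$. The set $\{x:p^\top x\le\tilde h+\eta/2\text{ for all }|p|=1\}$ lies between $\mathcal X$ and $\mathcal X^\eta$. Apply (F1).

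(d) The shortest horizontal curves of the Brockett integrator project to segments or to circular arcs traversed at most once, by Dido's problem. So two points joined by a trajectory on $[t,s]$ are also joined using a control $u_1+iu_2=a\,e^{i\theta(\sigma-t)/(s-t)}$, with $|a|\le1$ and $|\theta|\le2\pi$. The initial state is an analytic function of $y$, $(s-t)a$ and $\theta$. Hence $\Gamma^\circ$ is subanalytic.

It remains to bound the volume. If $X_0$ is empty, so is $X_0(\rho)$ for small $\rho$. Otherwise
$$\operatorname{dist}(x,X_0)\le C\,V(0,x)^\alpha\quad\text{on }X$$
for some $\alpha>0$. In case (a), this is the Łojasiewicz inequality for the continuous subanalytic function $V$. In the other cases it holds with $\alpha=1$: run a minimizing control backwards from the nearest target point.

Theorem 2 therefore gives, in time $\mathrm{poly}(k)$, splits whose sets $Y_k$ have complexity $\mathrm{poly}(k)$ and satisfy $X_0\subset Y_k\subset X_0^{2^{-k}}$. Then $Y_k\subset Y_{k+1}^{2^{-k}}$, so (F3) gives $\lambda(Y_k)-\lambda(Y_{k+1})\le\mathrm{poly}(k)2^{-k}$. Since $\lambda(Y_k)\to\lambda(X_0)$, summation yields $\lambda(Y_k)-\lambda(X_0)\le\mathrm{poly}(k)2^{-k}$. Take $k=C\log(1/\varepsilon)$. ∎

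Both benchmarks of [1] have inactive state constraints, so they fall under (c) and (d).

### 5.2 High complexity

Theorem 3 does not extend to all polynomial control systems. Consider the state $(z,a,y)\in\mathbb C\times\mathbb R^2$ and
$$\dot z=u,\qquad\dot a=0,\qquad\dot y=-|au-iz|^2,\qquad|u|\le3,\tag{9}$$
with $T=1$ and $X_T=\{z=a,\ 0\le a\le1,\ 0\le y\le1\}$. Let $X$ be the ball of radius $100$, so that the state constraints are strictly inactive.

**Theorem 4.** *For system (9), every set $Y$ of complexity $N\ge1$ satisfies $\lambda(Y\triangle X_0)\ge cN^{-7}$. Hence every enclosure with volume error $\varepsilon$ has complexity at least $c\varepsilon^{-1/7}$, and $p_d(\varphi)-\lambda(X_0)\ge cd^{-7}$ for every split.*

*Proof.* Let $|z|\le a\le1$, $a>0$ and $0\le y\le1$. We claim that
$$(z,a,y)\in X_0\iff y\ge a^2|z-ae^{-i/a}|^2.\tag{10}$$
Put $\zeta(t)=e^{-it/a}z(t)$. By convexity, every trajectory satisfies $\dot y\le-a^2|\dot\zeta|^2$. Reaching the target requires $\zeta(1)=ae^{-i/a}$, so the Cauchy–Schwarz inequality gives necessity. For sufficiency, take $\zeta$ affine. Its control satisfies $|u|\le|\zeta|/a+|\dot\zeta|\le3$.

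Let $\sigma=1/(300N)$. Fix $z$ with $0.9\sigma\le|z|\le\sigma$ and $y\in[\sigma^4,2\sigma^4]$, and let $a$ run over $[\sigma,1.1\sigma]$. The angle $\theta=\arg z+1/a$ makes at least $4N$ full turns. By (10), the point is in $X_0$ when $\cos\theta\ge0.9$, and outside $X_0$ when $\cos\theta\le-0.5$. In each turn, each of these conditions holds on a set of values of $a$ of length at least $c\sigma^2$.

Along this segment, membership in $Y$ changes at no more than $N$ points. It is therefore constant inside at least $3N$ of the turns, and $Y\triangle X_0$ meets the segment in length at least $cN\sigma^2\ge c\sigma$. Integrating over $z$ and $y$ gives $c\sigma^7$. The last claim follows from Lemma 1. ∎

## 6 Conclusion

In fixed dimension, one algebraic split is as powerful as any semialgebraic invariance certificate, up to a polynomial loss, provided the certificate has a margin or the state constraints are strictly inactive. A split can be computed by alternating composition in time with convex compression. For uncontrolled systems, and for three classes of control systems with inactive constraints, both the program size and the time to find the split are polylogarithmic in $1/\varepsilon$. Flat splits cannot achieve this for the double integrator, and no semialgebraic partition can for system (9).

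Three questions remain open. The running time in Theorem 2 depends on the two-point relation, which may be more complex than the best enclosure for one target, and we do not know whether the latter can replace it. We do not know whether the margin in Theorem 1 is needed for active constraints. Finally, a practical method would need a cheaper replacement for quantifier elimination.

## References

1. V. Cibulka, M. Korda, T. Haniš. Towards optimal spatio-temporal decomposition of control-related sum-of-squares programs. arXiv:2409.11196.
2. V. Cibulka, M. Korda, T. Haniš. Spatio-temporal decomposition of sum-of-squares programs for the region of attraction and reachability. arXiv:2103.03531.
3. D. Henrion, M. Korda. Convex computation of the region of attraction of polynomial control systems. *IEEE Trans. Automat. Control* 59 (2014).
4. F. Holtorf, A. Edelman, C. Rackauckas. Stochastic optimal control via local occupation measures. arXiv:2211.15652.
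5. M. Korda, D. Henrion, C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. *Systems Control Lett.* 100 (2017).
6. C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.
7. A. Taveira Blomenhofer et al. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.
8. S. Prajna, A. Jadbabaie. Safety verification of hybrid systems using barrier certificates. *Hybrid Systems: Computation and Control*, 2004.
9. S. Ratschan. Converse theorems for safety and barrier certificates. *IEEE Trans. Automat. Control* 63 (2018).
10. H. Lombardi, D. Perrucci, M.-F. Roy. An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. *Mem. Amer. Math. Soc.* 263 (2020).
11. D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11 (1964).
12. N. Boullé, A. Herremans, D. Huybrechs. Multivariate rational approximation of functions with curves of singularities. arXiv:2312.13202.
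13. Y. Zhao, T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.
14. M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146 (1987).
15. P. Lancaster, K. Salkauskas. Surfaces generated by moving least squares methods. *Math. Comp.* 37 (1981).
16. M. A. Dritschel. On factorization of trigonometric polynomials. *Integral Equations Operator Theory* 49 (2004).
17. O. Bokanowski, N. Forcadel, H. Zidani. Reachability and minimal times for state constrained nonlinear problems without any controllability assumption. *SIAM J. Control Optim.* 48 (2010).
18. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
19. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
20. E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67 (1988).
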